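# The cost of hidden sentiment in optimal market making: an entropy law

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the partial information model of Campi and Zabaljauregui, we ask what a market maker would pay to be told the hidden regime. We take bounded inventory, a wide enough compact range of spreads, CARA risk aversion $\gamma\ge0$, and a regime that does not switch and that shifts the price at which clients trade. For exponential intensities with decay $b$, we solve the stationary HJB equation in closed form for any number of regimes, and prove that it gives the long-horizon value and quotes. The value of information tends to $1/b$ times the Rényi entropy of order $b/(b+\gamma)$ of the prior, weighted by marginal utility. Regrets $r_i$ in the individual regimes are asymptotically attainable exactly when $\sum_i e^{-br_i}\le1$. Among smooth intensities with a regular one-regime stationary solution, only exponentials obey this law for all shifts. The others obey it in the limit of small shifts, provided an explicit effective decay is positive. Finally, with exponential intensities and non-binding spread constraints, hidden sentiment widens the long-horizon spread, while a hidden level of activity never widens the round-trip spread. The last fact corrects a numerical finding of that paper.

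## Introduction

A market maker (MM) earns the distance between her quotes and a reference price, and pays for it by carrying inventory. How much she trades depends on where her clients believe the price to be. If they are more bullish than the reference suggests, her ask is executed too often and her bid too rarely. She can only find this out from the orders themselves.

The standard control formulation is due to Avellaneda and Stoikov [AS]. Guéant, Lehalle and Fernandez-Tapia [GLFT] solved it for exponential intensities and bounded inventory, and the long-horizon behaviour of such equations is studied in [GM]. The effect of a known order flow imbalance on the quotes is analysed in [BG, Co]. On the learning side, Derchu [D] studies the Bayesian filter of an efficient price under exponential intensities. Cao, Šiška, Szpruch and Treetanthiploet [CSST] bound by $O(\log^2T)$ the expected regret of learning the decay parameter.

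Campi and Zabaljauregui [CZ] let the intensities depend on a hidden Markov chain, representing sentiment or competition. They characterize the reduced value function as a viscosity solution and compute it numerically. They also solve the problem of an MM who sees the chain. This invites a question that they do not take up: *how much is the regime worth?* There are three obstacles.

- The quotes determine both the revenue and the speed of learning.
- The HJB equation is nonlocal, and its dimension grows with the number of regimes.
- Under risk aversion, rare misleading order flows carry exponentially large weight. It is not clear that the answer stays bounded as the horizon grows.

We answer the question for long horizons and *sentiment regimes*, which are constant in time and move the clients' price by an unknown amount $y_i$. Inventory and spreads are bounded throughout. The precise assumptions are in Section 1, and Section 2 gives the verification argument.

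First, for intensities proportional to $e^{-b\delta}$, we find the limiting value and quotes in closed form (Theorem 3.1.1). A risk-neutral MM with prior $\pi$ would pay
$$\frac1b\sum_i\pi_i\log\frac1{\pi_i}.$$
Thus one nat of uncertainty costs one risk-neutral half-spread $1/b$, whatever the volatility, the inventory penalties and the sizes of the shifts. Under risk aversion, a Rényi entropy replaces Shannon's. For every $\gamma$, the attainable regrets are described by Kraft's inequality (Theorem 3.2.1). For $\gamma>0$, the value of information is also found when the constant regimes differ in activity (Corollary 3.3.1).

Secondly, we turn to general smooth intensities with a regular one-regime stationary solution. The exact law characterizes the exponentials (Theorem 4.1.1). For small shifts it holds with an effective decay when that decay is positive, and otherwise the cost diverges (Theorem 4.2.1).

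Finally, Section 5 compares full and partial information spreads for exponential intensities. Hidden sentiment widens the spread. Hidden activity, the case computed in [CZ], cannot widen the round-trip spread when the constraints do not bind. This last result is the only one here that allows the regime to switch.

Entropy has measured the value of information since Kelly [K]. See [AIS, CCF] for insider trading, [BLP] for Rényi quantities in betting, and [H] for scoring-rule market makers. The closest result we know is that of Touzo, Marsili and Zagier [TMZ], extended in [Car]. In a Glosten–Milgrom market with zero-profit quotes, they bound the gain of informed traders by a temperature times the entropy, with equality in a weak-signal limit. Our MM is instead a risk-averse optimizer who carries inventory and controls her own observations, and we obtain equality at every signal strength. The duality between Kraft's inequality and Rényi entropy is Campbell's [Cam], and Section 4.2 uses the perturbed test function idea of Evans [E].

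## 1 Setting and main assumptions

### 1.1 Description of the model

The inventory $N=n+N^--N^+$ takes values in $\mathcal I=\{-N^*,\dots,N^*\}$, with $1\le N^*<\infty$. A strategy $\alpha=(\delta^-,\delta^+)$ is a pair of bid and ask spreads. They are predictable functionals of the path of $N$, with values in a compact interval $D$. The hidden regime $Y\in\{1,\dots,k\}$ has initial law $\pi$ in the open simplex $\Delta^\circ$. In regime $i$, the counting process $N^\pm$ has intensity $\Lambda_i^\pm(\delta^\pm_t)1_{\{\mp N_{t^-}<N^*\}}$.

Let $U(x)=(1-e^{-\gamma x})/\gamma$, with $U(x)=x$ if $\gamma=0$, and write $\mathrm{CE}[X]=U^{-1}(\mathbb E\,U(X))$. Given the price drift $\mu$, the volatility $\sigma$, a running penalty $\zeta\ge0$ and a terminal cost $\ell$, set
$$f(n)=\mu n-\tfrac12\sigma^2(\gamma+\zeta)n^2,\qquad R_t=\int_0^t\big(\delta^-_u\,dN^-_u+\delta^+_u\,dN^+_u+f(N_u)\,du\big),$$
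$$\Theta_T(n,\pi)=\sup_\alpha \mathrm{CE}^\alpha[R_T-\ell(N_T)].$$
By [CZ, Section 3], the MM's optimal expected utility with cash $x$ and Brownian reference price started at $S$ is $U(x+Sn+\Theta_T(n,\pi))$. Our formula for $\Theta_T$ is theirs with the change of jump intensities undone.

*Notation.* An *edge* is a pair $e=(n,\pm)$ such that $n_e:=n\mp1\in\mathcal I$. The edges at $n$ form the set $E_n$. For $e=(n,\pm)$ we write $\delta_e=\delta^\pm$, $\Lambda_e=\Lambda^\pm$ and $y_{e,i}=\pm y_i$. For a probability vector $\nu$, the symbols $E_\nu$ and $\mathrm{Var}_\nu$ refer to averaging over $i$. Constants $c,C>0$ may change from line to line.

### 1.2 Sentiment regimes

Unless stated otherwise, we work under the following assumptions.

**Assumptions 1.2.1.**

1. *$Y$ is constant in time, and $\Lambda_i^\pm(\delta)=\Lambda^\pm(\delta\mp y_i)$ for distinct reals $y_1,\dots,y_k$.*
2. *The functions $\Lambda^\pm\in C^2(\mathbb R)$ are positive, have negative derivative and vanish at $+\infty$. If $\gamma=0$, then also $x\Lambda^\pm(x)\to0$ as $x\to+\infty$.*
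3. ***(Regular stationary solution.)*** *There are $\rho\in\mathbb R$ and $\theta:\mathcal I\to\mathbb R$ with the following property. With $d_e=\theta(n_e)-\theta(n)$, each function $h_e(x)=\Lambda_e(x)U(x+d_e)$ has a unique maximizer $x_e$ on $\mathbb R$, with $h_e''(x_e)<0$, and*
$$\rho=f(n)+\sum_{e\in E_n}h_e(x_e)\quad\text{for all }n\in\mathcal I.$$
4. *All the numbers $x_e+y_{e,i}$ lie in the interior of $D$.*

Condition 3 concerns only the classical one-regime problem. Condition 4 says that the stationary quotes of an informed MM are allowed. We set
$$g_e(x)=h_e(x_e)-h_e(x)\ge0,\qquad \kappa_e(x)=\Lambda_e(x)e^{-\gamma(x+d_e)}.$$

**Example 1.2.2 (Exponential intensities, [GLFT]).** Let $\Lambda^\pm(x)=a^\pm e^{-bx}$ with $a^\pm,b>0$. Put $\delta_0=\gamma^{-1}\log(1+\gamma/b)$, read as $1/b$ if $\gamma=0$. Then $x_e=\delta_0-d_e$ and $h_e(x_e)=a^\pm e^{-b\delta_0}e^{bd_e}/(b+\gamma)$. Condition 3 therefore holds, with $b\rho$ and $e^{b\theta}$ the Perron eigenvalue and eigenvector of the tridiagonal matrix
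$$A(n,n)=bf(n),\qquad A(n,n\mp1)=\frac{b}{b+\gamma}\,a^\pm e^{-b\delta_0}.$$

### 1.3 Full information

Let $\Theta^i_T(n)$ be the value when the regime is known to be $i$. The next lemma is standard (compare [GM]).

**Lemma 1.3.1.** *As $T\to\infty$,*
$$\Theta^i_T(n)-\rho T\to G_i(n):=\theta(n)+ny_i+c_0(y_i),$$
*where $c_0$ is a continuous function of the shift.*

*Proof.* See Appendix A. ∎

The amount that the MM would pay to be told the regime is
$$\mathcal C_T(n,\pi)=U^{-1}\Big(\sum_i\pi_iU(\Theta_T^i(n))\Big)-\Theta_T(n,\pi).$$
The *regret* of a strategy in regime $i$ is
$$r_i^T(\alpha)=\Theta^i_T(n)-\mathrm{CE}^\alpha[R_T-\ell(N_T)\mid Y=i]\ge0.$$

## 2 Filter and HJB equation

### 2.1 Entropies as test functions

Put $\xi_{e,i}=\delta_e-y_{e,i}$ and $\hat\Lambda_e=\sum_i\pi_i\Lambda_e(\xi_{e,i})$. Let $\Pi_t$ be the conditional law of $Y$ given the orders. By [CZ, Section 2], orders along $e$ have observable intensity $\hat\Lambda_e$. Such an order moves the filter from $\pi$ to $\pi^e$, where $\pi^e_i=\pi_i\Lambda_e(\xi_{e,i})/\hat\Lambda_e$. Between orders, $\dot\pi_i=\sum_{e\in E_n}\pi_i(\hat\Lambda_e-\Lambda_e(\xi_{e,i}))$.

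The HJB equation is $\partial_T\Theta=\max_\delta\mathcal L^\delta\Theta$, where
$$\mathcal L^\delta\vartheta=f(n)+\sum_{e\in E_n}\Big\{\sum_i\pi_i\big(\hat\Lambda_e-\Lambda_e(\xi_{e,i})\big)\partial_i\vartheta+\hat\Lambda_eU\big(\delta_e+\vartheta(n_e,\pi^e)-\vartheta(n,\pi)\big)\Big\}.\tag{2.1}$$

Suppose that $\vartheta$ is $C^1$ in $\pi$, and that $\vartheta$ and all $\pi_i\partial_i\vartheta$ are bounded. Set $Z_t=R_t-\rho t+\vartheta(N_t,\Pi_t)$. Itô's formula and the identity $U(z+x)=U(z)+e^{-\gamma z}U(x)$ give
$$\mathbb E\,U(Z_t)=U(\vartheta(n,\pi))+\mathbb E\int_0^te^{-\gamma Z_u}\big(\mathcal L^{\delta_u}\vartheta(N_u,\Pi_u)-\rho\big)\,du.\tag{2.2}$$
All terms are integrable, because the number of orders is dominated by a Poisson variable, uniformly in the strategy.

For $B\in(0,\infty]$ let $s=s_B=B/(B+\gamma)$, with $s_\infty=1$. Define probability vectors, depending on $(n,\pi)$, by
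$$\tilde\pi_i\propto\pi_ie^{-\gamma G_i(n)},\qquad \nu_i=\nu_i^B\propto\tilde\pi_i^{\,s}.$$
Both equal $\pi$ when $\gamma=0$. Let $H_s(p)=(1-s)^{-1}\log\sum_ip_i^s$ be the Rényi entropy, with $H_1$ the Shannon entropy. Set
$$\vartheta_\infty(n,\pi)=U^{-1}\Big(\sum_i\pi_iU(G_i(n))\Big),\qquad \vartheta_B=\vartheta_\infty-\frac{H_s(\tilde\pi)}B.$$
For a positive vector $\kappa$, define
$$J_B(\kappa)=\frac{E_\nu\kappa-(E_\nu\kappa^s)^{1/s}}\gamma\quad(\gamma>0),\qquad J_B(\kappa)=\frac1BE_\nu\Big[\kappa\log\frac{\kappa}{E_\nu\kappa}\Big]\quad(\gamma=0).$$

The following identity splits the effect of a quote into a gain from learning and a loss from misquoting.

**Lemma 2.1.1.** *For all $B$, $n$, $\pi$ and $\delta$,*
$$\mathcal L^\delta\vartheta_B-\rho=\sum_{e\in E_n}\Big(J_B\big(\kappa_e(\xi_e)\big)-E_\nu\,g_e(\xi_e)\Big).\tag{2.3}$$
*Moreover,*
$$\hat\Lambda_e\,e^{-\gamma(\delta_e+\vartheta_B(n_e,\pi^e)-\vartheta_B(n,\pi))}=\big(E_\nu\kappa_e(\xi_e)^s\big)^{1/s},\qquad \nu_i(n_e,\pi^e)=\frac{\nu_i\,\kappa_e(\xi_{e,i})^s}{E_\nu\kappa_e(\xi_e)^s}.\tag{2.4}$$

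*Proof.* We use $\delta_e+G_i(n_e)-G_i(n)=\xi_{e,i}+d_e$.

Let $\gamma>0$. Since $(1-s)B=\gamma s$ for finite $B$, we have
$$e^{-\gamma\vartheta_B}=\Big(\sum_i(\pi_ie^{-\gamma G_i(n)})^s\Big)^{1/s},\tag{2.5}$$
and this also holds for $B=\infty$. Hence $\pi_i\partial_i\vartheta_B=-\nu_i/\gamma$. The relation
$$\hat\Lambda_e\,\pi_i^e\,e^{-\gamma(\delta_e+G_i(n_e))}=\kappa_e(\xi_{e,i})\,\pi_ie^{-\gamma G_i(n)}$$
gives (2.4). The braces in (2.1) therefore equal
$$\frac1\gamma\Big(E_\nu\Lambda_e(\xi_e)-\big(E_\nu\kappa_e(\xi_e)^s\big)^{1/s}\Big).\tag{2.6}$$
As $h_e=(\Lambda_e-\kappa_e)/\gamma$, this is $E_\nu h_e(\xi_e)+J_B(\kappa_e(\xi_e))$.

Let $\gamma=0$. Then (2.4) is Bayes' rule, and $\vartheta_B=\sum_i\pi_iG_i+B^{-1}\sum_i\pi_i\log\pi_i$. The linear part and $\delta_e$ contribute $E_\pi h_e(\xi_e)$ to the braces. The entropy contributes $B^{-1}\sum_i\pi_i\Lambda_e(\xi_{e,i})\log(\Lambda_e(\xi_{e,i})/\hat\Lambda_e)$, which is $J_B$.

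In both cases, subtracting the equation for $\rho$ gives (2.3). ∎

### 2.2 Long-horizon verification theorem

We first show that any strategy which performs reasonably must learn the regime. Put
$$q(\pi)=1-\max_i\pi_i,\qquad \psi(t)=\mathbb E\big[e^{-\gamma(R_t-\rho t)}q(\Pi_t)\big].$$

**Lemma 2.2.1.** *If $\mathrm{CE}^\alpha[R_t-\rho t]\ge-K$, then $\int_0^t\psi(u)\,du\le C_K$, where $C_K$ depends on neither $t$ nor $\alpha$.*

*Proof.* For a given edge, at most one $\xi_{e,i}$ is closer to $x_e$ than $\frac12\min_{j\ne l}|y_j-y_l|$. For the other indices, $g_e(\xi_{e,i})\ge c$ by compactness. Also $\tilde\pi_i\ge c\pi_i$ and $J_\infty=0$. So (2.3) gives $\mathcal L^\delta\vartheta_\infty-\rho\le-c\,q(\pi)$ for all $\delta$. Since $\vartheta_\infty$ is bounded, (2.2) yields $c\int_0^t\psi\le U(C)-U(-K-C)$. ∎

Call $\vartheta$ a *test function* if it satisfies the conditions for (2.2) and $\vartheta-\vartheta_\infty\to0$ as $q(\pi)\to0$. Every $\vartheta_B$ is a test function. For a test function and any $\eta>0$,
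$$|\vartheta-\vartheta_\infty|\le\eta+C_\eta\,q.\tag{2.7}$$
For a family of strategies $(\alpha^T)$, write $A_T=\mathbb E^{\alpha^T}U(R_T-\ell(N_T)-\rho T)$.

**Theorem 2.2.2 (Verification).** *Let $\vartheta$ be a test function.*

*(a) Suppose that $\mathcal L^\delta\vartheta\le\rho$ everywhere, for all $\delta$. Then $\limsup_T(\Theta_T-\rho T)\le\vartheta$. More precisely, fix $\tau\ge0$. Along any sequence $T\to\infty$ on which $A_T$ is bounded below,*
$$\limsup\Big(A_T+\mathbb E^{\alpha^T}\!\int_0^\tau e^{-\gamma Z_u}(\rho-\mathcal L^{\delta_u}\vartheta)\,du\Big)\le U(\vartheta(n,\pi)).$$

*(b) Suppose that $\mathcal L^{\delta(n,\pi)}\vartheta\ge\rho$ for a $D$-valued feedback $\delta(n,\pi)$ that is locally Lipschitz in $\pi$. Let $\alpha^T$ follow this feedback up to a time $t_T$, and then act optimally for the regime most likely at $t_T$. One can choose $t_T$ with $t_T/T\to1$ so that $\liminf_T A_T\ge U(\vartheta(n,\pi))$. In particular, $\liminf_T(\Theta_T-\rho T)\ge\vartheta$.*

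*Proof.* (a) By Lemma 2.2.1 there is $t\in[T/4,T/2]$ with $\psi(t)\le C/T$. Given the orders up to $t$ and $Y=i$, the rest of the strategy has certainty equivalent at most $\Theta^i_{T-t}(N_t)$. Fix $\eta>0$. For large $T$, Lemma 1.3.1, (2.7) and the concavity of $U$ give
$$A_T\le\mathbb E\,U\big(Z_t+2\eta+C_\eta q(\Pi_t)\big)\le U(2\eta)+e^{-2\gamma\eta}\,\mathbb E\,U(Z_t)+C'_\eta\psi(t).$$
Let $W_T$ denote the expected integral in the statement, which is bounded in $T$. By (2.2), $\mathbb E\,U(Z_t)\le U(\vartheta(n,\pi))-W_T$ once $t\ge\tau$. Let $T\to\infty$ and then $\eta\to0$. The bound on $\Theta_T$ follows by taking nearly optimal strategies.

(b) The feedback defines a strategy, obtained by solving the filter equation between successive orders. By (2.2), $\mathbb E\,U(Z_t)\ge U(\vartheta(n,\pi))$ for all $t$. Lemma 2.2.1 then gives $\int_0^\infty\psi<\infty$.

Fix $\eta>0$. Take $\tau$ such that $\Theta^i_u-\rho u\ge G_i-\eta$ for all $i$ and all $u\ge\tau$. Choose $t\in[T-\tau-1,T-\tau]$ so that $\psi(t)\to0$ as $T\to\infty$. At time $t$, switch to the optimal strategy of the most likely regime $j$.

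Net of $\rho(T-t)$, the remaining reward has certainty equivalent at least $G_j(N_t)-\eta$ in regime $j$. In the other regimes it is at least $-C_\tau$, and these have total conditional probability $q(\Pi_t)$. Its conditional certainty equivalent is thus at least $\vartheta_\infty(N_t,\Pi_t)-\eta-Cq(\Pi_t)$. By (2.7), with constants independent of $T$,
$$A_T\ge\mathbb E\,U\big(Z_t-2\eta-Cq(\Pi_t)\big)\ge U(\vartheta(n,\pi)-2\eta)-C'\psi(t).$$
It remains to let $\eta$ decrease to zero slowly enough with $T$. ∎

## 3 Exponential intensities

In this section $\Lambda^\pm(x)=a^\pm e^{-bx}$, $s=b/(b+\gamma)$ and $\nu=\nu^b(n,\pi)$.

### 3.1 Value function and optimal spreads

**Theorem 3.1.1 (Entropy law).** *Under Assumptions 1.2.1 with exponential intensities, the following hold.*

*(i) The function $\vartheta_b$ is a classical solution of $\max_\delta\mathcal L^\delta\vartheta=\rho$. On each edge the unique maximizer is*
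$$\hat\delta^\pm(n,\pi)=\delta_0+\theta(n)-\theta(n\mp1)+\frac1b\log\sum_i\nu_i\,e^{\pm by_i}.\tag{3.1}$$

*(ii) For all $(n,\pi)$, we have $\Theta_T(n,\pi)-\rho T\to\vartheta_b(n,\pi)$. Equivalently,*
$$\lim_{T\to\infty}\mathcal C_T(n,\pi)=\frac1b\,H_{b/(b+\gamma)}(\tilde\pi).$$

*(iii) Call $(\alpha^T)$ asymptotically optimal if its certainty equivalent is $\Theta_T(n,\pi)-o(1)$. The strategies built from $\hat\delta$ in Theorem 2.2.2(b) are asymptotically optimal. Conversely, every asymptotically optimal family satisfies, for each $\tau>0$,*
$$\mathbb E^{\alpha^T}\int_0^\tau\sum_{e\in E_{N_t}}\big|\delta_{e,t}-\hat\delta_e(N_t,\Pi_t)\big|\,dt\to0.$$

*Proof.* Put $\hat y_e=b^{-1}\log E_\nu e^{by_e}$. Both $\Lambda_e(x)$ and $\kappa_e(x)^s$ are multiples of $e^{-bx}$, the latter because $(b+\gamma)s=b$. One shift therefore computes both averages:
$$E_\nu\Lambda_e(\xi_e)=\Lambda_e(\delta_e-\hat y_e),\qquad\big(E_\nu\kappa_e(\xi_e)^s\big)^{1/s}=\kappa_e(\delta_e-\hat y_e).$$
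For $\gamma>0$, (2.6) becomes $h_e(\delta_e-\hat y_e)$. For $\gamma=0$ we have $J_b=E_\nu[\Lambda_e(\xi_e)(\delta_e-\hat y_e-\xi_e)]$, and adding $E_\nu h_e(\xi_e)$ gives the same expression. Hence
$$\mathcal L^\delta\vartheta_b-\rho=-\sum_{e\in E_n}g_e(\delta_e-\hat y_e).\tag{3.2}$$
This is nonpositive, and it vanishes exactly when $\delta_e=x_e+\hat y_e=\hat\delta_e$ on each edge. These spreads belong to $D$, since $\hat y_e$ lies between the extreme values of $y_{e,i}$. This proves (i).

Theorem 2.2.2 now gives (ii) and the first claim of (iii). For an asymptotically optimal family, part (a) of that theorem gives
$$\mathbb E^{\alpha^T}\int_0^\tau e^{-\gamma Z_t}\sum_{e\in E_{N_t}}g_e(\delta_{e,t}-\hat y_e)\,dt\to0.$$
If at most $K$ orders arrive by time $\tau$, then $e^{-\gamma Z_t}\ge c_K$. The probability of more than $K$ orders tends to zero as $K\to\infty$, uniformly in the strategy. On a compact set, $|x-x_e|\le\eta+C_\eta g_e(x)$ for every $\eta>0$. The second claim follows. ∎

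*Remark.* For $\gamma=0$, the quotes (3.1) make each observable intensity equal to $\Lambda_e(x_e)$. The MM's inventory then has exactly the law it would have under the stationary full information quotes. This resembles posterior matching in feedback communication [SF]. For $\gamma>0$, she does the same matching with the tempered belief $\nu$ in place of the filter.

*Remark.* With $\gamma=0$, $b=25$ and two equally likely regimes, the limit is $(\log2)/25\approx0.028$, however close $y_1$ and $y_2$ are. Closer regimes cost less per unit of time, but take proportionally longer to tell apart.

### 3.2 Attainable regrets

Fix $n$. Call $r\in[0,\infty)^k$ *attainable* if some family $(\alpha^T)$ satisfies $\limsup_T r_i^T(\alpha^T)\le r_i$ for all $i$. This notion involves no prior.

**Theorem 3.2.1 (Kraft's inequality).** *In the setting of Theorem 3.1.1, for every $\gamma\ge0$, the vector $r$ is attainable if and only if*
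$$\sum_{i=1}^ke^{-br_i}\le1.$$
*In particular, $\inf_\alpha\max_ir_i^T(\alpha)\to(\log k)/b$.*

*Proof.* Let $L(p,r)=\gamma^{-1}\log\sum_ip_ie^{\gamma r_i}$, read as $\sum_ip_ir_i$ if $\gamma=0$. By definition,
$$\mathcal C_T=\inf_\alpha L\big(\tilde\pi^T,r^T(\alpha)\big),\qquad\tilde\pi^T_i\propto\pi_ie^{-\gamma\Theta^i_T(n)},$$
and $\tilde\pi^T\to\tilde\pi$. Given $r$, set $K(r)=\sum_ie^{-br_i}$ and $w_i(r)=e^{-br_i}/K(r)$. We use Campbell's inequality: for $p\in\Delta^\circ$,
$$b\,L(p,r)\ge H_s(p)-\log K(r),\quad\text{with equality if and only if }w(r)\propto p^s.\tag{3.3}$$
For $\gamma>0$ this is Jensen's inequality applied to $\sum_ip_iw_i^{-\gamma/b}=E_w[(p^s/w)^{1/s}]$. For $\gamma=0$ it is Gibbs' inequality.

Given $r$, choose the prior $\pi$ so that $\tilde\pi^s\propto w(r)$. If $r$ is attainable, even along a subsequence, Theorem 3.1.1(ii) gives $bL(\tilde\pi,r)\ge H_s(\tilde\pi)$. The equality case of (3.3) then yields $K(r)\le1$.

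Conversely, let $K(r)\le1$, and take an asymptotically optimal family for the same prior. Its regret vectors are bounded. Any limit point $r'$ satisfies $bL(\tilde\pi,r')=H_s(\tilde\pi)$, and $K(r')\le1$ by the first part. Now (3.3) forces $K(r')=1$ and $w(r')=w(r)$. Hence $r'_i=r_i+b^{-1}\log K(r)\le r_i$. ∎

### 3.3 Regimes that also differ in activity

Every family of distinct exponential regimes with a common decay can be written as
$$\Lambda_i^\pm(\delta)=a\,m_i\,e^{-b(\delta\mp y_i)},\qquad\min_im_i=1,\tag{3.4}$$
with distinct pairs $(m_i,y_i)$. Let $M=\{i:m_i=1\}$ be the set of least active regimes. Define $\rho$, $\theta$, $x_e$, and $G_i$ for $i\in M$, from $\Lambda^\pm(x)=ae^{-bx}$.

**Corollary 3.3.1.** *Let $\gamma>0$, let $Y$ be constant in time, and let the intensities be given by (3.4). Suppose that all $x_e+y_{e,i}$ and $x_e+y_{e,i}+b^{-1}\log m_i$ lie in the interior of $D$. Then $\mathcal C_T(n,\pi)\to H_s(\tilde\pi^M)/b$, where $\tilde\pi^M$ is the probability vector on $M$ proportional to $\pi_ie^{-\gamma G_i(n)}$.*

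*Proof.* See Appendix A. ∎

## 4 General intensities

### 4.1 Only exponentials obey the exact law

**Theorem 4.1.1.** *Let $\Lambda^\pm$ satisfy conditions 2 and 3 of Assumptions 1.2.1, and let $B\in(0,\infty)$. Suppose that for every $z>0$ there is an interval $D$ satisfying condition 4 for $(y_1,y_2)=(0,z)$, such that in this two-regime model*
$$\mathcal C_T(n,\pi)\to H_{s_B}(\tilde\pi)/B\quad\text{for all }(n,\pi).$$
*Then $\Lambda^\pm(x)=a^\pm e^{-Bx}$ for some $a^\pm>0$.*

*Proof.* The hypothesis says that $\Theta_T-\rho T\to\vartheta_B$. By Lemma A.1, $\max_\delta\mathcal L^\delta\vartheta_B=\rho$.

At $n=N^*$ there is only an ask edge, and at $n=-N^*$ only a bid edge. Let $e$ be either of them. Let $\nu$ put mass $1-t$ on regime $i$ and mass $t$ on regime $j\neq i$. Denote the right-hand side of (2.3) by $\Phi(t,\delta)$. It is $C^1$ on $[0,1]\times D$, and $\max_\delta\Phi(t,\delta)=0$ for all $t$.

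The function $\Phi(0,\delta)=-g_e(\delta-y_{e,i})$ has the unique maximizer $x_e+y_{e,i}$. By the envelope theorem, $\partial_t\Phi(0,x_e+y_{e,i})=0$. Write this identity in terms of $x=x_e+y_{e,i}-y_{e,j}$. As $z$ and the order of $i,j$ vary, $x$ takes every real value other than $x_e$.

If $\gamma>0$, then by (2.6) the identity is
$$\Lambda_e(x)-\Lambda_e(x_e)=\frac{\kappa_e(x_e)}s\Big(\frac{\kappa_e(x)^s}{\kappa_e(x_e)^s}-1\Big).$$
Thus $\Lambda_e=C_1\kappa_e^s+C_2$ with $C_1>0$. Letting $x\to+\infty$ gives $C_2=0$. So $\Lambda_e^{1-s}$ is a multiple of $e^{-\gamma sx}$, and $\gamma s/(1-s)=B$.

If $\gamma=0$, the identity is
$$B\,g_e(x)=\Lambda_e(x)\log\frac{\Lambda_e(x)}{\Lambda_e(x_e)}-\Lambda_e(x)+\Lambda_e(x_e).$$
Thus $\Lambda_e(x)\big(Bx+\log\Lambda_e(x)+C_1\big)=C_2$ for real constants $C_1,C_2$. Letting $x\to+\infty$ again gives $C_2=0$, and the claim follows. ∎

### 4.2 Small shifts

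Let $p$ be the stationary law of the birth and death chain on $\mathcal I$ with rates $\kappa_e(x_e)$. Define the *effective decay*
$$b_*=\frac{\sum_np(n)\sum_{e\in E_n}\kappa_e'(x_e)^2/\kappa_e(x_e)}{\sum_np(n)\sum_{e\in E_n}g_e''(x_e)}-\gamma.$$
With $\beta=-\Lambda_e'/\Lambda_e$, the first-order condition at $x_e$ gives
$$\frac{\kappa_e'^2}{\kappa_e}=\kappa_e(\beta+\gamma)^2,\qquad g_e''=\kappa_e\Big(\gamma+\beta\Big(2-\frac{\Lambda_e\Lambda_e''}{\Lambda_e'^2}\Big)\Big).$$
So $b_*=b$ for exponential intensities, and $b_*>0$ whenever $\gamma=0$.

**Theorem 4.2.1.** *Let $\Lambda^\pm$ satisfy conditions 2 and 3 of Assumptions 1.2.1, with every $x_e$ in the interior of $D$. Let $\mathcal C_T^\varepsilon$ be the value of information for $k\ge2$ constant regimes with distinct shifts $\varepsilon y_1,\dots,\varepsilon y_k$. If $b_*>0$, then*
$$\lim_{\varepsilon\downarrow0}\ \limsup_{T\to\infty}\Big|\mathcal C^\varepsilon_T(n,\pi)-\frac1{b_*}H_{b_*/(b_*+\gamma)}(\pi)\Big|=0.$$
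*If $b_*\le0$, then $\liminf_T\mathcal C_T^\varepsilon(n,\pi)\to\infty$ as $\varepsilon\downarrow0$.*

*Proof.* Fix $B\in(0,\infty)$ with $B\ne b_*$, and put
$$u_e(x)=\frac12\Big(\frac{\kappa_e'(x)^2}{(B+\gamma)\kappa_e(x)}-g_e''(x)\Big),\qquad\bar u=\sum_np(n)\sum_{e\in E_n}u_e(x_e).$$
The sign of $\bar u$ is that of $b_*-B$. Solving the Poisson equation of the chain, choose $\chi:\mathcal I\to\mathbb R$ such that the continuous functions
$$\varphi_e(x)=u_e(x)+\kappa_e(x)\big(\chi(n_e)-\chi(n)\big)$$
satisfy $\sum_{e\in E_n}\varphi_e(x_e)=\bar u$ for every $n$. With $\nu=\nu^B$, consider the test function
$$\vartheta=\vartheta_B+\chi(n)V,\qquad V=\mathrm{Var}_\nu(\varepsilon y)=\frac{\varepsilon^2}2\sum_{i,j}\nu_i\nu_j(y_i-y_j)^2.$$
All the estimates below are uniform in $(n,\pi,\delta)$ as $\varepsilon\downarrow0$.

Put $\bar x_e=E_\nu\xi_e$, so that $\xi_{e,i}-\bar x_e=O(\varepsilon)$. Taylor's formula gives
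$$E_\nu g_e(\xi_e)=g_e(\bar x_e)+\tfrac12g_e''(\bar x_e)V+o(V),$$
$$J_B(\kappa_e(\xi_e))=\frac{\mathrm{Var}_\nu\,\kappa_e(\xi_e)}{2(B+\gamma)E_\nu\kappa_e(\xi_e)}\,(1+O(\varepsilon))=\frac{\kappa_e'(\bar x_e)^2\,V}{2(B+\gamma)\kappa_e(\bar x_e)}+o(V).$$

Next consider the correction $\chi V$. Between orders,
$$\frac d{dt}\log\nu_i=s\sum_{e\in E_n}\big(E_\nu\Lambda_e(\xi_e)-\Lambda_e(\xi_{e,i})\big)=O(\varepsilon),$$
so $\dot V=O(\varepsilon V)$. By (2.4), an order multiplies each $\nu_i$, and hence $V$, by $1+O(\varepsilon)$. The jump of $\chi V$ along $e$ is therefore $(\chi(n_e)-\chi(n))V+O(\varepsilon V)$.

By the identity $U(z+x)=U(z)+e^{-\gamma z}U(x)$ and (2.4), this jump enters (2.1) with the factor $(E_\nu\kappa_e(\xi_e)^s)^{1/s}=\kappa_e(\bar x_e)+O(\varepsilon)$, up to an error $O(V^2)$. Together with (2.3), we obtain
$$\mathcal L^\delta\vartheta-\rho=\sum_{e\in E_n}\big(V\varphi_e(\bar x_e)-g_e(\bar x_e)\big)+o(V).\tag{4.1}$$

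Suppose that $B<b_*$. The feedback $\delta_e=x_e+\varepsilon E_\nu y_e$ gives $\bar x_e=x_e$. Then (4.1) equals $V(\bar u+o(1))$, which is nonnegative for small $\varepsilon$. Theorem 2.2.2(b) yields
$$\limsup_T\mathcal C^\varepsilon_T\le H_{s_B}(\tilde\pi)/B+O(\varepsilon^2).$$

Suppose that $B>b_*$. Since $g_e$ vanishes only at $x_e$, we have $\varphi_e(x)\le\varphi_e(x_e)+|\bar u|/4+Cg_e(x)$ on a compact neighbourhood of $D$. For small $\varepsilon$ we have $CV\le1$. Then (4.1) is at most $V(\bar u/2+o(1))\le0$ for every $\delta$. Theorem 2.2.2(a) yields
$$\liminf_T\mathcal C^\varepsilon_T\ge H_{s_B}(\tilde\pi)/B-O(\varepsilon^2).$$

By Lemma 1.3.1, $\tilde\pi\to\pi$ as $\varepsilon\downarrow0$. If $b_*>0$, let $\varepsilon\downarrow0$ and then $B\to b_*$ from each side. If $b_*\le0$, let $\varepsilon\downarrow0$ and then $B\downarrow0$, using $H_{s_B}(\pi)\ge H_1(\pi)>0$. ∎

## 5 Comparing full and partial information spreads

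### 5.1 Hidden sentiment

Return to the setting of Theorem 3.1.1, with $k\ge2$. For $|n|<N^*$, the stationary bid–ask spread of an informed MM is $x_{(n,+)}+x_{(n,-)}$ in every regime. By (3.1) and the Cauchy–Schwarz inequality, the uninformed MM adds to it
$$\frac1b\log\big(E_\nu e^{by}\,E_\nu e^{-by}\big)>0.$$

The effect of waiting is also explicit. Under $\hat\delta$, the total order intensity in regime $i$ is $\lambda_i=\sum_{e\in E_n}\Lambda_e(x_e)e^{by_{e,i}}/E_\nu e^{by_e}$. Between orders, $\dot\nu_i=-s\nu_i(\lambda_i-E_\nu\lambda)$. Consequently
$$\frac d{dt}\sum_{e\in E_n}\Lambda_e(x_e)\,\hat\delta_e=\frac1b\sum_i\dot\nu_i\lambda_i=-\frac sb\,\mathrm{Var}_\nu(\lambda)\le0.$$
So the flow-weighted spread never increases while the MM waits for an order.

### 5.2 Hidden activity

We now drop Assumptions 1.2.1. Let $\Lambda_i^\pm(\delta)=m_ia^\pm e^{-b\delta}$ with $m_i>0$, and let $Y$ be any hidden chain allowed in [CZ]. Fix $\gamma\ge0$, a horizon and a current time, and write $\Theta(n,\pi)$ for the value at that time.

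Switching adds to (2.1) a term that does not involve the spreads. As in [CZ], the candidate optimal spreads $\hat\delta_e$ therefore maximize the braces in (2.1), with $\vartheta=\Theta$ and with $\Lambda_i^\pm(\delta_e)$ in place of $\Lambda_e(\xi_{e,i})$. We maximize over $\mathbb R$, which covers the case of non-binding constraints. Under full information, the corresponding *round-trip spread* $\delta^-(n)+\delta^+(n+1)$ equals $2\delta_0$ in every regime [CZ, Section 4.5].

**Proposition 5.2.1.** *For almost every $\pi$, the functions $\Theta(n,\cdot)$ are differentiable at $\pi$. At every such point, and for $-N^*\le n<N^*$,*
$$\hat\delta^-(n,\pi)+\hat\delta^+(n+1,\pi)\le2\delta_0.$$

*Proof.* The expected utility of a fixed strategy is linear in $\pi$. So $U(\Theta(n,\cdot))$ is convex, and hence differentiable almost everywhere. An order on either side leads to the same posterior $\pi'\propto m\pi:=(m_i\pi_i)_i$. It suffices to prove
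$$\hat\delta_e\le\delta_0+\Theta(n,\pi')-\Theta(n_e,\pi'),\tag{5.1}$$
and then to add these inequalities for the two edges joining $n$ and $n+1$.

If $\gamma=0$, direct maximization gives
$$\hat\delta_e=\frac1b+\Theta(n,\pi)+\nabla\Theta(n,\pi)\cdot(\pi'-\pi)-\Theta(n_e,\pi'),$$
and (5.1) follows by convexity.

If $\gamma>0$, let $W_n$ be the extension of $e^{-\gamma\Theta(n,\cdot)}$ that is homogeneous of degree one. It is concave, so $m\pi\cdot\nabla W_n(\pi)\ge W_n(m\pi)>0$. The braces in (2.1) are a positive multiple of
$$e^{-b\delta}\big(m\pi\cdot\nabla W_n(\pi)-e^{-\gamma\delta}W_{n_e}(m\pi)\big).$$
The maximizer satisfies
$$e^{\gamma(\hat\delta_e-\delta_0)}=\frac{W_{n_e}(m\pi)}{m\pi\cdot\nabla W_n(\pi)}\le\frac{W_{n_e}(m\pi)}{W_n(m\pi)},$$
which is (5.1). ∎

*Remark.* In the symmetric risk-neutral example of [CZ, Section 5], the proposition gives $\hat\delta^+(n,\pi)+\hat\delta^+(1-n,\pi)\le2/b$. The upward bias reported there makes this sum exceed $2/b$, so it cannot hold for the exact value function. The discrepancy appears to come from the two-regime equations in that section of the arXiv version. Their terms in $\partial_\pi\theta$ carry a factor $2$ that is absent from the corresponding filter dynamics.

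## A Additional proofs

**Proof of Lemma 1.3.1.** Fix a shift $y=y_i$, and set $z_T(n)=\Theta_T^i(n)-\rho T-\theta(n)-ny$. The full information value is the classical solution of its system of ODEs [CZ, Section 4]. In terms of $z$, this system reads
$$\partial_Tz_T(n)=\sum_{e\in E_n}\Big(F_e\big(z_T(n_e)-z_T(n)\big)-F_e(0)\Big),$$
where $F_e(d)=\max_{\delta\in D}\Lambda_e(\delta\mp y)U(\delta\mp y+d_e+d)$. Here we used $F_e(0)=h_e(x_e)$.

On bounded sets, the difference quotients of $F_e$ lie between two positive constants. So $z$ solves a linear equation whose matrix is a time-dependent birth and death generator. It follows that $\max z_T$ is nonincreasing and $\min z_T$ is nondecreasing. The rates therefore stay between two fixed positive constants, and all transition probabilities over a unit of time are bounded below. Hence $\max z_T-\min z_T$ decays geometrically, and $z_T$ tends to a constant $c_0(y)$.

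For each $T$, this constant lies in $[\min z_T,\max z_T]$, and $z_T$ depends continuously on $y$. Taking $T$ large proves that $c_0$ is continuous. ∎

**Lemma A.1.** *Under Assumptions 1.2.1, if $\Theta_T-\rho T\to\vartheta_B$ pointwise on $\mathcal I\times\Delta^\circ$, then $\max_\delta\mathcal L^\delta\vartheta_B=\rho$.*

*Proof.* The function $U(\Theta_T(n,\cdot))$ is a supremum of linear functions with bounded coefficients, one for each strategy. Finitely many strategies therefore approximate it uniformly. Conditioning at time $t$ and concatenating strategies gives
$$U\big(\Theta_{T+t}(n,\pi)-\rho(T+t)\big)=\sup_\alpha\mathbb E\,U\big(R_t-\rho t+\Theta_T(N_t,\Pi_t)-\rho T\big).\tag{A.1}$$

By convexity, the convergence to $\vartheta_B$ is locally uniform. Also, $\Theta_T-\rho T$ is bounded uniformly in $(T,n,\pi)$. The upper bound comes from full information. For the lower bound, use nearly optimal strategies for the uniform prior, whose regrets are bounded in every regime.

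If at most $K$ orders arrive by time $t$, then $\Pi_t$ lies in a fixed compact subset of $\Delta^\circ$. The remaining event contributes a uniformly small amount to (A.1) when $K$ is large. We may thus let $T\to\infty$, and (2.2) gives
$$\sup_\alpha\mathbb E\int_0^te^{-\gamma Z_u}(\mathcal L^{\delta_u}\vartheta_B-\rho)\,du=0.$$
Since $\mathcal L^\delta\vartheta_B$ is bounded and continuous in $(\pi,\delta)$, dividing by $t$ and letting $t\downarrow0$ proves the claim. ∎

**Proof of Corollary 3.3.1.** In a known regime $j\notin M$, use the quotes $x_e+y_{e,j}$. The HJB operator applied to $\theta(n)+ny_j$ then equals $\rho+(m_j-1)\sum_{e\in E_n}h_e(x_e)\ge\rho+c$. Hence $\Theta^j_T-\rho T\to\infty$. The informed value, net of $\rho T$, therefore tends to $-\gamma^{-1}\log\sum_{i\in M}\pi_ie^{-\gamma G_i(n)}$. It remains to prove that
$$\Theta_T-\rho T\to\vartheta^M:=-\frac1{\gamma s}\log\sum_{i\in M}\big(\pi_ie^{-\gamma G_i(n)}\big)^s.$$

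For the upper bound, drop the regimes outside $M$ from $\mathbb E\,e^{-\gamma(R_T-\ell(N_T))}$ and apply Theorem 3.1.1.

For the lower bound, fix $K$ and set $G_j(n)=\theta(n)+ny_j+K$ for $j\notin M$. Define $\vartheta_b$, $\vartheta_\infty$ and $\nu$ using all $k$ regimes. Formula (2.6) holds with $m_i\Lambda_e$ and $m_i\kappa_e$ in place of $\Lambda_e$ and $\kappa_e$. Under the feedback $\delta_e=x_e+b^{-1}\log E_\nu[me^{by_e}]$, which takes values in $D$, it becomes
$$\frac1\gamma\Big(\Lambda_e(x_e)-\kappa_e(x_e)\Big(\frac{E_\nu[m^se^{by_e}]}{E_\nu[me^{by_e}]}\Big)^{1/s}\Big)\ge h_e(x_e)+c\,\nu(M^c).$$
Since $\nu_i\ge\tilde\pi_i/k\ge c\pi_i$, we get $\mathcal L^\delta\vartheta_b\ge\rho+c\,\pi(M^c)$. By (2.2) and $U\le1/\gamma$, the quantity $\mathrm{CE}[R_t-\rho t]$ is bounded below and
$$\int_0^\infty\mathbb E\big[e^{-\gamma(R_t-\rho t)}\Pi_t(M^c)\big]dt<\infty.$$
The argument of Lemma 2.2.1, applied to the regimes in $M$, gives $\mathcal L^\delta\vartheta_\infty-\rho\le-c\,q(\pi)+C\pi(M^c)$. So $\int_0^\infty\psi<\infty$.

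The rest of the proof of Theorem 2.2.2(b) uses only the inequalities $\Theta^i_u-\rho u\ge G_i-\eta$ for large $u$, and these hold for every $i$. Therefore $\liminf_T(\Theta_T-\rho T)\ge\vartheta_b$. By (2.5), $\vartheta_b\to\vartheta^M$ as $K\to\infty$. ∎
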